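\documentclass[10pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm,dsfont,relsize}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\bigtimes}{\mathlarger{\times}}
\DeclareMathOperator{\rs}{rs}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Sample complexity of Lancaster interaction tests of several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many observations are needed to test that the generalized Lancaster interaction $\Lambda_k^n[P]$ of a probability on $\{1,\ldots,m\}^n$ vanishes, against alternatives at total variation distance at least $\eps$ from this hypothesis. Here $2\le k\le n$ are fixed, $\eps$ is small and $d=k-1$. If $2d\le n$, the answer is of order $m^{n/2}/\eps^2$, as it is for independence. If $2d>n$, the problem has two different exponents, and we determine both. For fixed $\eps$ the answer is of order $m^{(n+d)/3}$, and a positive definite independent kernel chosen from the data attains it. For tests whose sample size is polynomial in $1/\eps$, the best exponent of $m$ is the larger number $\min\{d,n-d/3\}$. Between the two exponents, the smallest detectable distance tends to zero, but more slowly than every power of $m$: it is bounded below by a multiple of the extremal density in the Ruzsa--Szemer\'edi problem. For the classical interaction of three variables the exponents are $5/3$ and $2$.
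\end{abstract}

\tableofcontents

\section{Introduction}

The interaction measure of \citet{Lancaster1969} underlies many kernel methods for dependence among several variables, including the three variable test of \citet{Sejdinovic2013}, distance multivariance \citep{Boettcher2019} and the lattice tests of \citet{Liu2023}. Guella placed it in a family $\Lambda_k^n[P]$, $2\le k\le n$, which begins with $P-\bigtimes_iP_i$ and ends with Lancaster's measure, see \citet{Guella2024,Guella2026}. The equation $\Lambda_k^n[P]=0$ says that $P$ has no additive interaction of order $k$ or higher.

\citet{Guella2024} develops the kernels adapted to this hypothesis, called positive definite independent of order $k$ (PDI$_k$). They satisfy
\begin{equation}\label{energy}
\int\!\!\int(-1)^k\mathfrak{I}(x,y)\,d\Lambda_k^n[P](x)\,d\Lambda_k^n[P](y)\ge0,
\end{equation}
and for strict kernels on a finite set equality forces $\Lambda_k^n[P]=0$. That theory concerns populations, and the finite sample analysis is left there for future work. We address its most basic question, for all tests and not only for those built on Equation \eqref{energy}. Let $P$ be a probability on a table with $n$ sides of length $m$. What is the least number $N(m,\eps)$ of observations that distinguishes the probabilities with $\Lambda_k^n[P]=0$ from those at total variation distance at least $\eps$ from all of them?

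For $k=2$ the answer is of order $m^{n/2}/\eps^2$ \citep{Acharya2015}. Tables with unequal sides were studied by \citet{Batu2001} and settled by \citet{DK2016}. To our knowledge, the question was open for every $k\ge3$.

The new difficulty is positivity. With $d=k-1$, the measure $P-\Lambda_k^n[P]$ has the same $d$-dimensional marginals as $P$ and has no interaction. When $k=2$ it is a probability. When $k\ge3$ it may be negative on a few cells, and these cells may keep $P$ far from the null hypothesis although $\Lambda_k^n[P]$ is tiny.

We prove that this costs nothing when $2d\le n$. In that case $N(m,\eps)$ is of order $m^{n/2}/\eps^2$ for all small $\eps$. When $2d>n$ two exponents appear,
\begin{equation}\label{exponents}
w_0:=\frac{n+d}{3}\;<\;w_1:=\min\Big\{d,\;n-\frac d3\Big\}.
\end{equation}
For each small fixed $\eps$, the number $N(m,\eps)$ is of order $m^{w_0}$. However, a bound
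\begin{equation}\label{polybound}
N(m,\eps)\le C\eps^{-C}m^{w},\qquad m\ge2,\quad 0<\eps\le1,
\end{equation}
holds for some constant $C$ if and only if $w\ge w_1$, see Theorem \ref{main}.

As an example, take three variables and $m^\alpha$ observations, with $m$ large. If $\alpha<5/3$, some alternatives at constant distance cannot be detected. If $\alpha>2$, all alternatives at a polynomially small distance can be. For $5/3<\alpha<2$, the smallest detectable distance tends to zero and yet stays above $\exp(-C\sqrt{\log m})$. In fact it stays above a constant multiple of the largest density of a subset of $\{1,\ldots,\lfloor m/3\rfloor\}$ without three term arithmetic progressions. Thus the existence of a consistent test in this range implies Roth's theorem.

Several of our tools come from earlier work. The quadratic statistic is that of \citet{Chan2014}, the weights drawn from a pilot sample are a form of the flattening method of \citet{DK2016}, and the lower bounds at fixed distance adapt \citet{Paninski2008} and \citet{DK2016}. The graphs of \citet{RS1978} give superpolynomial query bounds in graph property testing \citep{Alon2002}. \citet{Fei2026} uses them for a sample lower bound $m^{4/3-o(1)}$ for testing triangle-freeness of a distribution on edges, which is the closest use that we know. Our main lower bound hides such a graph inside the marginals by moment matching, a method of \citet{Lepski1999} and \citet{WuYang2016}, and turns a sparse undetectable perturbation into a distant alternative.

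In Section \ref{prelim} we fix the notation and collect elementary facts.

In Section \ref{upper} we construct the tests. The same PDI$_k$ statistic attains $w_0$ and, when $4d\ge3n$, also $w_1$.

In Section \ref{lower} we prove the lower bounds. Theorem \ref{hidden} is the central result of the paper.

In Section \ref{regimes} we combine the bounds, and in Section \ref{future} we state what they leave undecided.

Appendix \ref{removal} derives from the hypergraph removal lemma an auxiliary statement that is used only for the upper bound at fixed $\eps$.

\section{Preliminaries and Notation}\label{prelim}

Throughout, $2\le k\le n$, $d=k-1$, $m\ge2$, $[m]=\{1,\ldots,m\}$ and $\mathds{X}_n=[m]^n$. Measures on finite sets are identified with functions. We write $\|\mu\|=\sum_x|\mu(x)|$, and $\mu_F$ for the marginal of $\mu$ on the coordinates $F\subset[n]$. The letters $C$ and $c$ denote positive constants, which depend only on $n$ unless otherwise stated. Table \ref{notation} lists the main symbols.

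\begin{table}[!htbp]
\centering
\caption{Main symbols}\label{notation}
\begin{tabular}{lp{9.5cm}}
$\Lambda[P]$, $L[P]$ & The interaction $\Lambda_k^n[P]$ and the measure $P-\Lambda[P]$ (Equation \eqref{lancaster}).\\
$\mathcal{N}$, $D(P)$ & Null hypothesis and distance to it (Subsection \ref{sublan}).\\
$N(m,\eps)$ & Sample complexity (Definition \ref{complexity}).\\
$\Pi_f$ & Law of independent Poisson counts with means $f(x)$.\\
$\rs(M)$ & Ruzsa--Szemer\'edi density (Definition \ref{rsdef}).\\
$\Delta(P)$ & Least weighted energy of $\Lambda[P]$ (Definition \ref{weights}).
\end{tabular}
\end{table}

\subsection{The generalized Lancaster interaction}\label{sublan}

For a probability $P$ on $\mathds{X}_n$ and $R=\bigtimes_iP_i$, the interaction $\Lambda[P]:=\Lambda_k^n[P]$ is
\begin{equation}\label{lancaster}
\Lambda[P]=P-L[P],\qquad L[P]:=\sum_{|F|\le d}c_F\,P_F\times R_{F^c},\qquad c_F:=(-1)^{d-|F|}\binom{n-|F|-1}{n-k}.
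\end{equation}
Let $\mathcal{N}$ be the set of probabilities $Q$ on $\mathds{X}_n$ with $\Lambda[Q]=0$, and let $D(P):=\min_{Q\in\mathcal{N}}\|P-Q\|$. A signed measure has \emph{low order over} a product probability $R$ if it is a sum of measures $\lambda\times R_{F^c}$, where $|F|\le d$ and $\lambda$ is a signed measure on $[m]^F$.

\begin{lemma}\label{basic}
The following properties hold.
\begin{enumerate}
\item[$(i)$] If $\mu$ has low order over $R$, then $\mu=\sum_{|F|\le d}c_F\,\mu_F\times R_{F^c}$. In particular $\sum_Fc_F=1$, and a probability belongs to $\mathcal{N}$ if and only if it has low order over the product of its own marginals.
\item[$(ii)$] $L[P]_F=P_F$ whenever $|F|\le d$.
\item[$(iii)$] $\|L[P]-L[Q]\|\le C\max_{|F|=d}\|P_F-Q_F\|$, and $\|\Lambda[P]\|\le CD(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operators $E_i\mu:=\mu_{[n]\setminus\{i\}}\times R_i$ are commuting projections. As in \citet{Guella2024},
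\[
\mu-\sum_{|F|\le d}c_F\,\mu_F\times R_{F^c}=\sum_{|G|\ge k}\;\prod_{i\in G}(I-E_i)\prod_{i\notin G}E_i\,\mu .
\]
Indeed, the coefficient of $\mu_F\times R_{F^c}$ on the right is $\sum_{G\supset F,|G|\ge k}(-1)^{|G|-|F|}$, which equals $-c_F$, $0$ or $1$ according as $|F|\le d$, $d<|F|<n$ or $|F|=n$. If $|F|\le d$, every $G$ in the sum contains some $i\notin F$. The operator $I-E_i$ annihilates $\lambda\times R_{F^c}$, and the measures in its range have zero marginal on $F$. This gives $(i)$ and $(ii)$. Relation $(iii)$ follows from Equation \eqref{lancaster} by changing one factor at a time.
\end{proof}

\subsection{Tests and Poisson samples}

\begin{definition}\label{complexity}
$N(m,\eps)$ is the least $N$ for which some randomized test, based on $N$ independent observations from $P$, accepts with probability at least $2/3$ whenever $P\in\mathcal{N}$ and rejects with probability at least $2/3$ whenever $D(P)\ge\eps$.
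\end{definition}

For the lower bounds we draw $P$ at random in two experiments. With probability at least $0.98$, it satisfies $P\in\mathcal{N}$ in the first and $D(P)\ge\eps$ in the second. The rejection probabilities of a test as above then differ by more than $1/4$, so it suffices to prove that the two laws of the data are close. We use $\|\Q'-\Q\|^2\le\chi^2(\Q',\Q):=\sum(\Q'-\Q)^2/\Q$, and the fact that $1+\chi^2$ is multiplicative for product laws.

For $f\ge0$ on a finite set, $\Pi_f$ is the law of independent Poisson counts with means $f(x)$. Given their number, the corresponding points, taken in random order, are independent observations from $f/\|f\|$. For $h>0$, a direct summation gives
\begin{equation}\label{poisson}
\sum\frac{\Pi_f\Pi_g}{\Pi_h}=\exp\Big(\sum_x\frac{(f(x)-h(x))(g(x)-h(x))}{h(x)}\Big).
\end{equation}
The next lemma measures how well an occasional heavy group of cells conceals a perturbation of a light one.

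\begin{lemma}\label{mask}
Let $0<\tau\le1$, and let $\zeta$ be a random function from a set of $b$ cells to $[-1,1]$. Put $\Q_\zeta:=\tau\Pi_{1/b}+(1-\tau)\E\,\Pi_{\tau(1+\zeta)/b}$. Then $\chi^2(\Q_\zeta,\Q_0)$ is at most
\begin{enumerate}
\item[$(i)$] $e\tau^3/b'$, if the cells form $b'$ classes of equal size, and $\zeta$ is a fixed $\pm1$ valued function with sum zero on each class, multiplied on each class by an independent uniform sign;
\item[$(ii)$] $C\tau^3/b^2$, if $\zeta$ is a uniform sign at one given cell and is zero elsewhere;
\item[$(iii)$] $C\tau^3/b^3$, if the cell in $(ii)$ is itself chosen uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta'$ be an independent copy of $\zeta$, and let a bar denote the average over the cells. Since $\Q_0\ge\tau\Pi_{1/b}$, Equation \eqref{poisson} gives $\chi^2(\Q_\zeta,\Q_0)\le\tau^{-1}e^{(1-\tau)^2}J$, where
\[
J:=\E\Big[e^{-\tau(1-\tau)(\overline{\zeta}+\overline{\zeta'})+\tau^2\overline{\zeta\zeta'}}-2e^{-\tau(1-\tau)\overline{\zeta}}+1\Big].
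\]
In case $(i)$, $J=\cosh(\tau^2/b')^{b'}-1\le\tau^4/b'$. For the other cases put $u=\tau(1-\tau)/b$ and $v=\tau^2/b$. If $\zeta$ and $\zeta'$ use the same cell, the expectation over the signs is
\[
(\cosh u-1)^2+\cosh^2u\,(\cosh v-1)+\sinh^2u\,\sinh v\le C\tau^4/b^2 .
\]
If they use different cells, it is $(\cosh u-1)^2\le\tau^4/b^4$. In case $(iii)$ the cells coincide with probability $1/b$.
\end{proof}

\subsection{Ruzsa--Szemer\'edi systems}

\begin{definition}\label{rsdef}
A fibre of $[M]^3$ is a set of $M$ cells obtained by fixing two coordinates. A set $S_0\subset[M]^3$ is a Ruzsa--Szemer\'edi system if every fibre contains at most one cell of $S_0$, and every cell whose three fibres all meet $S_0$ belongs to $S_0$. The largest value of $|S_0|/M^2$ is denoted by $\rs(M)$.
\end{definition}

If $A\subset[\lfloor M/3\rfloor]$ has no nontrivial three term arithmetic progression, then $\{(x,x+a,x+2a):1\le x\le M/3,\ a\in A\}$ is such a system \citep{RS1978}. \citet{Behrend1946} constructed such sets $A$ of size $M\exp(-C\sqrt{\log M})$, so
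\begin{equation}\label{behrend}
\rs(M)\ge\exp(-C\sqrt{\log M}).
\end{equation}

\section{Kernel tests for the interaction of order $k$}\label{upper}

\subsection{Distance to the null hypothesis}

We first show that $P$ is close to $\mathcal{N}$ when the negative part of $L[P]$ lies under a small measure of low order. Adding that measure is not enough, because it changes the one dimensional marginals.

\begin{lemma}\label{repair}
Let $\rho$ be a product probability and $W=\sum_{|F|=d}u^F\times\rho_{F^c}$, with $u^F\ge0$. If $L[P]+W\ge0$, $\|W\|\le\eta$ and $\|\Lambda[P]\|\le\eta$, then $D(P)\le C\eta^{1/(n+1)}$.
\end{lemma}

\begin{proof}
Put $t=\eta^{1/(n+1)}$. We may assume that $0<t\le1/2$. Choose probabilities $\sigma_i$ with $\sum_{F\ni i}(u^F)_i\le\eta\sigma_i$, and consider the Markov operators
\[
\K_i\lambda:=(1-2t)\lambda+t\lambda([m])(\rho_i+\sigma_i).
\]
Let $\K$ apply $\K_i$ in each coordinate, and put $R':=\bigtimes_i\K_iP_i$. The measure $\K L[P]$ has low order over $R'$, has marginals $R'_i$, and is within $Ct$ of $P$. Both $\K_i\rho_i$ and $\K_i\sigma_i$ are at most $\rho_i+\sigma_i\le R'_i/t$. Therefore
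\[
\K W\le W':=t^{-(n-d)}\sum_{|F|=d}\K u^F\times R'_{F^c},\qquad W'_i\le t^{-(n-d)}(\eta/t+\eta)R'_i\le2tR'_i .
\]
It follows that
\[
V:=\K L[P]+W'+\sum_{i=1}^n(2tR'_i-W'_i)\times R'_{[n]\setminus\{i\}}
\]
is nonnegative and has low order over $R'$. Its $i$th marginal is a multiple of $R'_i$, so $V/\|V\|\in\mathcal{N}$ by Lemma \ref{basic}. Finally, $\|V-P\|\le Ct$.
\end{proof}

Since $L[P]\ge-|\Lambda[P]|$, Lemma \ref{repair} and Lemma \ref{cover} of the appendix have the following consequence.

\begin{corollary}\label{stable}
For every $\eps>0$ there is a $\delta>0$, depending only on $n$ and $\eps$, such that $D(P)\ge\eps$ implies $\|\Lambda[P]\|\ge\delta$.
\end{corollary}

The kernels that we use are diagonal. For $v>0$ on $\mathds{X}_n$, the kernel $\mathfrak{I}(x,y)=(-1)^k\one_{\{x=y\}}/v(x)$ is strictly PDI$_k$, and the double integral in Equation \eqref{energy} equals $\sum_x\Lambda[P](x)^2/v(x)$.

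\begin{definition}\label{weights}
A weight is a function
\begin{equation}\label{weightform}
v=\sum_{1\le|G|\le d}v^G\times\bigtimes_{i\notin G}v^{\{i\}},
\end{equation}
where $v^G$ is a function on $[m]^G$ with $v^G\ge m^{-|G|}$ and $\|v^G\|\le2^{n+8}$. We define $\Delta(P)$ as the infimum of $\sum_x\Lambda[P](x)^2/v(x)$ over all weights.
\end{definition}

\begin{lemma}\label{delta}
For every probability $P$,
\[
\|\Lambda[P]\|\le C\Delta(P)^{1/2},\qquad D(P)\le C\big(m^{n-d}\Delta(P)\big)^{1/(2n+2)}.
\]
\end{lemma}

\begin{proof}
Fix a weight $v$ and put $g=\Lambda[P]^2/v$. The first inequality is the Cauchy--Schwarz inequality, as $\|v\|\le C$. For the second, enlarge each $G$ in Equation \eqref{weightform} to a set of size $d$, obtaining $v=\sum_{|F|=d}\tilde v^F\times\bigtimes_{i\notin F}v^{\{i\}}$ with $\tilde v^F\ge0$ and $\|\tilde v^F\|\le C$. Since $g(x)\le g_F(x_F)$ and $v^{\{i\}}\ge1/m$,
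\[
|\Lambda[P](x)|=\sqrt{g(x)v(x)}\le W(x):=m^{(n-d)/2}\sum_{|F|=d}\sqrt{g_F(x_F)\tilde v^F(x_F)}\prod_{i\notin F}v^{\{i\}}(x_i).
\]
By the Cauchy--Schwarz inequality, $\|W\|\le C(m^{n-d}\|g\|)^{1/2}$. Apply Lemma \ref{repair} with $\rho_i=v^{\{i\}}/\|v^{\{i\}}\|$.
\end{proof}

\subsection{The tests}

\begin{lemma}\label{test}
Let $w\ge1$, $0<\Delta_0\le1$ and $b:=m^{n/2}\max\{1,m^{(d-w)/2}\}$. There is a test of $\Lambda[P]=0$ against $\Delta(P)\ge\Delta_0$ with error probabilities at most $1/10$ that uses at most $C(m^w+b/\Delta_0)$ observations.
\end{lemma}

\begin{proof}
Let $R=\bigtimes_iP_i$. Collecting the terms of Equation \eqref{lancaster} by sign, write $\Lambda[P]=a(p-q)$, where $a=\sum_F\max\{c_F,0\}$. Here $q$ is a mixture of the probabilities $P_F\times R_{F^c}$, $1\le|F|\le d$, and $p$ is a mixture of these and $P$. One observation from $p$ or $q$ can be assembled from $n$ observations from $P$.

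For $1\le|G|\le d$ put $N_G=\min\{m^{|G|},m^w\}$. Take independent pilot counts $Z^G$ with law $\Pi_{N_GP_G}$, let $v^G=(1+Z^G)/m^{|G|}$, and define $v$ by Equation \eqref{weightform}. Then $\E\|v^G\|\le2$. A Poisson variable $Z$ of mean $\lambda$ satisfies $\E(1+Z)^{-2}\le\E(1+Z)^{-1}\le1/\lambda$, so $\E\sum(P_G/v^G)^2\le m^{2|G|}/N_G$. A quotient of two sums is at most the largest quotient of corresponding terms. By independence,
\[
\E\sum_x\Big(\frac{q(x)}{v(x)}\Big)^2\le\sum_{1\le|G|\le d}\frac{m^{2|G|}}{N_G}\,m^{n-|G|}\le Cb^2 .
\]
Hence, with probability at least $0.98$, $v$ is a weight and $\|q/v\|_2\le Cb$. We condition on such a $v$.

Take independent counts $X$ and $Y$ with laws $\Pi_{Np}$ and $\Pi_{Nq}$, where $N=Ab/\Delta_0$ and $A\ge1$, and put
\[
\hat T:=\frac1{N^2}\sum_x\frac{(X(x)-Y(x))^2-X(x)-Y(x)}{v(x)} .
\]
Its mean is $T:=\sum(p-q)^2/v$, which is zero under the null hypothesis and at least $\Delta_0/a^2$ under the alternative. With $r:=\|(p+q)/v\|_2$, the Poisson moments give
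\[
\operatorname{Var}\hat T=\sum_x\frac{2N^{-2}(p+q)^2+4N^{-1}(p-q)^2(p+q)}{v^2}\le\frac{2r^2}{N^2}+\frac{4rT}{N}.
\]
Since $v\ge m^{-n}$, we have $r\le2\|q/v\|_2+(m^nT)^{1/2}\le Cb(1+\sqrt T)$. Thus $r/N\le C(\Delta_0+T)/A$ and $\operatorname{Var}\hat T\le C(\Delta_0+T)^2/A$. Reject when $\hat T>\Delta_0/(2a^2)$. For a large constant $A$, Chebyshev's inequality bounds both conditional error probabilities by $0.02$. The expected number of observations is at most $C(m^w+N)$, and we stop if it is exceeded by a factor of $50$.
\end{proof}

\begin{theorem}\label{upperthm}
Let $m\ge2$ and $0<\eps\le1$.
\begin{enumerate}
\item[$(i)$] $N(m,\eps)\le Cm^{\max\{n/2,d\}}/\eps^2$.
\item[$(ii)$] If $4d\ge3n$, then $N(m,\eps)\le Cm^{n-d/3}/\eps^{2n+2}$.
\item[$(iii)$] If $2d>n$, then $N(m,\eps)\le C_\eps m^{(n+d)/3}$, where $C_\eps$ depends only on $n$ and $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
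For $(iii)$, use Lemma \ref{test} with $w=(n+d)/3$, so that $b=m^w$. By Corollary \ref{stable} and Lemma \ref{delta}, we may take $\Delta_0$ independent of $m$.

For $(ii)$, take $w=n-d/3\le d$ and $\Delta_0=c\,\eps^{2n+2}m^{d-n}$, as the second inequality of Lemma \ref{delta} allows. Then $b\,m^{n-d}=m^{(3n-d-w)/2}=m^w$.

For $(i)$, let $\eta=c\eps$. Lemma \ref{test} with $w=d$ tests $\Lambda[P]=0$ against $\|\Lambda[P]\|\ge\eta$ using $C(m^d+m^{n/2}/\eta^2)$ observations. With $Cm^d/\eta^2$ further observations, the empirical marginals satisfy $\max_{|F|=d}\|\hat P_F-P_F\|\le\eta$ with probability at least $9/10$. Accept if the first test accepts and some $Q\in\mathcal{N}$ satisfies $\max_{|F|=d}\|\hat P_F-Q_F\|\le\eta$. Under the null hypothesis we accept with probability at least $4/5$. Suppose that $D(P)\ge\eps$. If $\|\Lambda[P]\|\ge\eta$, the first test rejects with probability at least $9/10$. Otherwise, when the empirical marginals are accurate, such a $Q$ would satisfy
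\[
\|P-Q\|\le\|\Lambda[P]\|+\|L[P]-L[Q]\|\le C\eta<\eps ,
\]
so none exists.
\end{proof}

\section{Lower bounds for arbitrary tests}\label{lower}

\subsection{Alternatives with a large interaction}

\begin{theorem}\label{dense}
There is an $\eps_0>0$, depending only on $n$, with the following properties.
\begin{enumerate}
\item[$(i)$] $N(m,\eps)\ge cm^{n/2}/\eps^2$ for $m\ge2$ and $0<\eps\le\eps_0$.
\item[$(ii)$] If $2d>n$, then $N(m,\eps_0)\ge cm^{(n+d)/3}$ for all large $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $l=\lfloor m/2\rfloor$ and use only $2l$ symbols in each coordinate, written as $x_i=(y_i,t_i)\in[l]\times\{\pm1\}$. Put $\zeta(x)=\xi(y)t_1\cdots t_n$, where the $\xi(y)$ are independent uniform signs. Multiplying $\zeta$ by any function of $y$ gives a measure $\mu$ whose proper marginals vanish. Thus, if $Q\in\mathcal{N}$ and $Q+\mu\ge0$, then $\Lambda[Q+\mu]=\mu$ and $D(Q+\mu)\ge c\|\mu\|$ by Lemma \ref{basic}.

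For $(i)$, compare the uniform probability $Q$ on these symbols with $(1+\gamma\zeta)Q$, where $\gamma=C\eps\le1$. For $N$ observations and an independent copy $\xi'$ of $\xi$,
\[
1+\chi^2=\E\Big(1+\gamma^2l^{-n}\sum_y\xi(y)\xi'(y)\Big)^N\le\exp\big(N^2\gamma^4l^{-n}/2\big).
\]
This is close to $1$ unless $N\ge cl^{n/2}/\gamma^2$.

For $(ii)$, let $N=\kappa l^{(n+d)/3}$ and $\tau=N/l^d$, which tends to zero. Group the cells into $l^d$ rows according to $(y_1,\ldots,y_d)$, so that each row has $b=2^nl^{n-d}$ cells. Independently, each row is heavy with probability $\tau$, and its cells then have Poisson means $1/b$. In the other rows the means are $\tau/b$ in the first experiment and $\tau(1+\zeta)/b$ in the second. Let $P$ be the normalized array of means.

In the first experiment $P=P_{[d]}\times\bigtimes_{i>d}P_i\in\mathcal{N}$. With probability tending to one, the heavy rows and the other rows each have total mean $(1+o(1))N$. Then we see at least $N$ points, and in the second experiment $\|\Lambda[P]\|\ge1/3$. By Lemma \ref{mask}$(i)$, the two laws of the counts satisfy
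\[
1+\chi^2\le\exp\big(e\,l^d\tau^3/l^{n-d}\big)=\exp(e\kappa^3).
\]
Take $\kappa$ small.
\end{proof}

\subsection{Alternatives hidden in the marginals}

The alternatives in this subsection have a very small interaction. Their distance to $\mathcal{N}$ comes from negative cells. To make the one dimensional marginals exactly uniform without knowing them, we use a Poisson version of a Bernoulli factory \citep{Keane1994}.

\begin{lemma}\label{factory}
Let $B$ be a positive integer, $T\ge1$ and $0<\gamma<1$. There is a randomized map which, for every $0\le\beta\le(1-\gamma)B$ and without knowledge of $\beta$, turns a Poisson variable of mean $2T\beta$ into a variable whose law is within $C(e^{-cB}+Be^{-cT})$ of the Poisson law of mean $B-\beta$. The constants depend only on $\gamma$.
\end{lemma}

\begin{proof}
Distribute the given points uniformly among $2B$ boxes, obtaining independent Poisson variables $Z_j$ of mean $T\beta/B\le(1-\gamma)T$. Toss a coin with success probability $(1-Z_j/T)^+$ for each $j$. Unconditionally the coins are independent, with success probability
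\[
1-\beta/B+\E(Z_1/T-1)^+ ,
\]
and the last term is at most $Ce^{-cT}$ by the Chernoff bound. Take an independent Poisson variable $J$ of mean $B$, and output the number of successes among the first $\min\{J,2B\}$ coins. With exactly $J$ coins of probability $1-\beta/B$ the output would have the required law, and $J>2B$ has probability at most $e^{-cB}$.
\end{proof}

\begin{theorem}\label{hidden}
Let $2d>n$ and $s:=\min\{n-d,\lfloor d/2\rfloor\}$. For every $\alpha<w_1$ there is a $c>0$, depending only on $n$ and $\alpha$, such that
\[
N\big(m,\,c\rs(m^s)\big)>m^\alpha\qquad\text{for all large }m.
\]
\end{theorem}

\begin{proof}
Constants may now depend on $\alpha$. Since $2d>n>d$, we have $d\ge2$, $s\ge1$ and $\lfloor d/2\rfloor\ge d/3$. It follows that $w_1=\min\{d,2d/3+s\}\ge2$. We may assume that $\alpha>3/2$. Fix $\alpha<\alpha'<w_1$ and put
\[
M:=m^s,\qquad N':=m^{\alpha'},\qquad\tau:=3N'/m^d .
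\]
Choose an integer $r\ge1$ with $(r+1)(d-\alpha')>d$. As $m\to\infty$,
\begin{equation}\label{small}
m^d\tau^{r+1}\to0,\qquad m^{d-3s}\tau^3\to0 .
\end{equation}

\textbf{The two experiments.} Let $\nu_0$ be the uniform law on the interval $[2,3]$. Let $\varphi$ be the polynomial of degree at most $r$ such that $\int\varphi\psi\,d\nu_0=\psi(-1)$ for every polynomial $\psi$ of degree at most $r$. For a small constant $\theta>0$,
\[
\nu_1:=(1-\theta\varphi)\nu_0+\theta\delta_{-1}
\]
is a probability with the same first $r$ moments as $\nu_0$.

Write the first $d+s$ coordinates as $(a_1,a_2,a_3,z)$, where each $a_j$ consists of $s$ coordinates and is identified with an element of $[M]$, and $z\in[m]^{d-2s}$. Call these points core cells. A fibre of direction $j$ is a set of core cells in which only $a_j$ varies. There are $m^d$ fibres of each direction.

Fix a Ruzsa--Szemer\'edi system $S_0\subset[M]^3$ of size $M^2\rs(M)$. Independently for each $z$, apply three independent uniform permutations to the three coordinates of $S_0$, and then a uniform cyclic shift to the third. These copies form a set $S$ of $m^d\rs(M)$ core cells. We make three further random choices.
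\begin{enumerate}
\item[$(a)$] Each fibre of direction $3$ is heavy with probability $\tau$, independently. Let $h=3/\tau-3$ on the heavy fibres and $h=0$ elsewhere.
\item[$(b)$] In the first experiment $\xi=0$. In the second, $\xi$ is an independent uniform sign at each cell of $S$ outside the heavy fibres, and is zero elsewhere.
\item[$(c)$] Each fibre $e$, of any direction, receives independently a value $f(e)$. Its law is $\nu_1$ if $e$ contains a cell with $\xi=1$, and is $\nu_0$ otherwise.
\end{enumerate}
Define
\begin{equation}\label{density}
q(x):=\sum_{e\ni x}f(e)+h(x)+3\xi(x),
\end{equation}
and regard $q$ as a function on $\mathds{X}_n$ that does not depend on the last $n-d-s$ coordinates. Note that $q-3\xi$ is a sum of functions of $d$ coordinates.

We always have $q\ge0$. If $\xi(x)=1$, this holds because $f\ge-1$. If $\xi(x)=-1$, the three fibres through $x$ contain no other cell of $S$, so their values are at least $2$. If $\xi(x)=0$, at most two of these fibres use $\nu_1$. Otherwise all three meet $S$, so $x\in S$ by Definition \ref{rsdef}, and $x$ itself would be the cell with $\xi=1$. The sum of the three values is thus at least $-1-1+2=0$.

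Let $U$ be the uniform probability on $\mathds{X}_n$. In both experiments the data are counts with law $\Pi_{N'qU}$.

\textbf{Step 1: the laws of the data are at distance $o(1)$.} In the second experiment, condition on $S$, $h$ and $\xi$, and replace $\nu_1$ by $\nu_0$ one fibre at a time. When fibre $e$ is treated, condition on all the other values. As $q$ remains nonnegative when $f(e)=-1$, the data are the union of a sample that does not depend on $f(e)$ and of a Poisson number of independent uniform points lying over $e$. This number has mean $\Theta=(f(e)+1)\tau/3\in[0,2\tau]$, and it equals $j$ with probability $\sum_{i\ge0}(-1)^i\E\Theta^{i+j}/(i!\,j!)$. The first $r$ moments of $\Theta$ do not change, so the law changes by at most $2\sum_{t>r}(4\tau)^t/t!\le C\tau^{r+1}$. By Equation \eqref{small}, the total change is $o(1)$.

After this replacement, $\sum_{e\ni x}f(e)-3$ is nonnegative, is independent of $(h,\xi)$, and has the same law in both experiments. Its points can be added without looking at the others, and so can the last $n-d-s$ coordinates. It therefore suffices to compare the core counts generated by $3+h+3\xi$. Their means are $1/M$ on the heavy fibres and $\tau(1+\xi)/M$ elsewhere.

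Condition on the permutations, but not on the shifts. In the first experiment the fibres of direction $3$ are independent, with the law $\Q_0$ of Lemma \ref{mask} for $b=M$. In the second they are independent given the shifts. A fibre that meets $S$ at position $a$ has the law $\Q^a$ of case $(ii)$ of that lemma, and the other fibres have law $\Q_0$. By symmetry, $\sum\Q^a\Q^{a'}/\Q_0$ takes one value $1+g_1$ when $a=a'$, and one value $1+g_0\ge0$ when $a\ne a'$. The Cauchy--Schwarz inequality gives $g_0\le g_1$, and Lemma \ref{mask} gives
\[
g_1\le\frac{C\tau^3}{M^2},\qquad g_0\le\frac{g_1}{M}+\Big(1-\frac1M\Big)g_0\le\frac{C\tau^3}{M^3}.
\]
For a fixed $z$, two independent shifts coincide with probability $1/M$. When they differ, the positions differ in every fibre that meets $S$. Since $|S_0|\le M^2$, the counts with this $z$ satisfy
\[
1+\chi^2=\frac1M(1+g_1)^{|S_0|}+\Big(1-\frac1M\Big)(1+g_0)^{|S_0|}\le1+\frac{C\tau^3}{M}.
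\]
The $m^{d-2s}$ values of $z$ are independent. Hence the total $\chi^2$ is at most $\exp(Cm^{d-3s}\tau^3)-1$, which tends to zero by Equation \eqref{small}.

\textbf{Step 2: uniform marginals.} Let $q_i(a)$ be the average of $q$ over the slice $\{x_i=a\}$. With probability tending to one, in both experiments,
\begin{equation}\label{flat}
|q_i(a)-21/2|\le\frac1{2n}\qquad\text{for all }i\text{ and }a.
\end{equation}
Indeed, given $S$, $h$ and $\xi$, each direction contributes an average of at least $m^{d-1}\ge m$ independent bounded values of mean $5/2$. The function $h$ contributes an average with mean $3-3\tau$, governed by a binomial count whose expectation is at least $\tau m^{d-1}\ge\sqrt m$. Chernoff bounds apply to these terms, simultaneously for the $nm$ slices. The term $3\xi$ contributes at most $3/M$, because a slice is a union of fibres of some direction.

Suppose that Equation \eqref{flat} holds, and put
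\[
A:=\frac{21}2+\frac1n,\qquad\tilde q(x):=q(x)+\sum_{i=1}^n\big(A-q_i(x_i)\big),\qquad Z:=\int\tilde q\,dU,\qquad P:=\frac{\tilde q\,U}{Z}.
\]
Then $q\le\tilde q\le q+3/2$ and $10\le Z\le13$. The one dimensional marginals of $P$ are uniform, and $\ell:=\tilde q-3\xi$ is a sum of functions of $d$ coordinates. In the first experiment, Lemma \ref{basic} therefore gives $P\in\mathcal{N}$.

From the data we can simulate $\lfloor m^\alpha\rfloor$ observations from $P$, with total variation error $o(1)$. Choose $N_1\in[m^\alpha,2m^\alpha]$ such that $B=N_1A/m$ is an integer, and put $T=m^{(\alpha'-\alpha)/2}$. For large $m$, random splitting of the data yields one array with law $\Pi_{N_1qU}$ and $n$ arrays with law $\Pi_{2TN_1qU}$, independent given $q$. In the $i$th of the latter, the slice $\{x_i=a\}$ has a Poisson count of mean $2T\beta$, where $\beta=N_1q_i(a)/m\le(1-\frac1{2nA})B$. Apply Lemma \ref{factory} to this count, and place the resulting number of uniform points in the slice. Adding all these points to the first array gives the law $\Pi_{N_1\tilde qU}$ up to an error $Cm(e^{-cB}+Be^{-cT})=o(1)$. This sample has more than $m^\alpha$ points with probability tending to one.

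It remains to show that in the second experiment $D(P)\ge c\rs(M)$ with probability at least $0.98$.

\textbf{Step 3: many scattered negative cells.} A cell of $S$ has $\xi=1$ and all three fibre values equal to $-1$ with probability $(1-\tau)\theta^3/2$. These events are independent given $S$, because distinct cells of $S$ share no fibre. With probability tending to one, at least $\theta^3|S|/4$ of them occur. At each such cell $h=0$, and hence $\ell\le-3/2$.

For distinct core cells $x$ and $y$, the probability that $y\in S$ given that $x\in S$ is at most $2/M$. If their $z$ coordinates differ, this follows from independence. Otherwise, suppose that they share $j$ of the entries $a_1,a_2,a_3$. For $j=2$ the probability is zero. For $j\le1$, given the preimage of $x$ under the relabelling, that of $y$ is uniform among $(M-1)^{3-j}$ triples, of which at most $(M-1)^{2-j}$ belong to $S_0$.

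Call $x\in S$ crowded if, for some set of $d$ core coordinates, more than $K$ cells of $S$ agree with $x$ on that set. Exactly $M$ core cells agree with $x$ on such a set. Thus, for an integer $K$, the expected number of crowded cells is at most $2^{n+1}|S|/K$. For a large constant $K$, at most $\theta^3|S|/8$ cells are crowded, with probability at least $0.99$.

Let $V\subset\mathds{X}_n$ consist of the points lying over the negative cells found above that are not crowded. For large $m$, with probability at least $0.98$, Equation \eqref{flat} holds and
\begin{equation}\label{scattered}
\ell\le-\frac32\ \text{ on }V,\qquad U(V)\ge\frac{\theta^3\rs(M)}{8M},\qquad U(V\cap H)\le\frac KM\,U(H)
\end{equation}
for every set $H$ determined by at most $d$ coordinates. For the last inequality, note that $V$ has relative density at most $K/M$ once $d$ core coordinates are fixed. By averaging, the same holds when fewer are fixed, and the other coordinates do not affect $V$.

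\textbf{Step 4: distance to $\mathcal{N}$.} Assume Equations \eqref{flat} and \eqref{scattered}, and let $Q\in\mathcal{N}$ satisfy $\|P-Q\|=\eps\le1/4$. Put $\rho_i=mQ_i$ and $\rho(x)=\prod_i\rho_i(x_i)$. Let $Y_i=\{|\rho_i-1|\le1/2\}$ and $Y=\prod_iY_i$. Since $\int|\rho_i-1|\,dU\le\eps$, the complement of $Y_i$ has uniform measure at most $2\eps\le1/2$.

As $Q=L[Q]$, on $Y$ we can write $ZQ=g\rho U$, where $g\ge0$ is a sum of functions of at most $d$ coordinates. On $Y$ we also have $2^{-n}\le\rho\le2^n$, $|\rho-1|\le C\sum_i|\rho_i-1|$ and
\[
\rho(g-\ell)=(g\rho-\tilde q)+\tilde q(1-\rho)+3\rho\xi .
\]
The three terms on the right have $L^1(Y,U)$ norms at most $C\eps$, $C\eps$ and $C/M$. For the second one we use that the marginals of $P$ are uniform. Hence $\int_Y|g-\ell|\,dU\le C(\eps+1/M)$.

Apply Lemma \ref{basic}$(i)$ with the uniform probability on $Y$. It gives $g-\ell=\sum_{|F|\le d}c_F\phi^F$ on $Y$, where $\phi^F$ is the average of $g-\ell$ over the coordinates of $Y$ outside $F$. Each $\phi^F$ has mean absolute value at most $C(\eps+1/M)$. On $V\cap Y$ we have $g-\ell\ge3/2$, so some $|\phi^F|$ is at least $1/\sum_G|c_G|$. By Markov's inequality, and after including the sets $\{x_i\notin Y_i\}$, we have covered $V$ by sets determined by at most $d$ coordinates, of total measure at most $C(\eps+1/M)$. Equation \eqref{scattered} now gives
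\[
\rs(M)\le C(\eps+1/M).
\]
By Equation \eqref{behrend}, $1/M=o(\rs(M))$. Therefore $D(P)\ge c\rs(M)$ for large $m$.

A test as in Definition \ref{complexity}, with at most $m^\alpha$ observations and distance $c\rs(M)$, could be applied to the simulated sample. It would distinguish the two experiments, contradicting Step 1.
\end{proof}

\section{The two exponents}\label{regimes}

\begin{theorem}\label{main}
Let $2\le k\le n$ and $d=k-1$, and let $\eps_0$ be the constant of Theorem \ref{dense}.
\begin{enumerate}
\item[$(i)$] If $2d\le n$, then $cm^{n/2}/\eps^2\le N(m,\eps)\le Cm^{n/2}/\eps^2$ for all $m\ge2$ and $0<\eps\le\eps_0$.
\item[$(ii)$] If $2d>n$ and $0<\eps\le\eps_0$ is fixed, then $cm^{w_0}\le N(m,\eps)\le C_\eps m^{w_0}$ for all large $m$.
\item[$(iii)$] If $2d>n$, then Equation \eqref{polybound} holds for some constant $C$ if and only if $w\ge w_1$.
\end{enumerate}
\end{theorem}

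\begin{proof}
Relations $(i)$ and $(ii)$ follow from Theorems \ref{upperthm} and \ref{dense}. In $(iii)$, the exponent $w_1$ is given by Theorem \ref{upperthm}$(i)$ when $4d\le3n$, and by Theorem \ref{upperthm}$(ii)$ otherwise. If $w<w_1$, choose $w<\alpha<w_1$ and take $\eps=c\rs(m^s)$ as in Theorem \ref{hidden}. By Equation \eqref{behrend}, $\eps=m^{-o(1)}$. Equation \eqref{polybound} would then give $m^\alpha\le m^{w+o(1)}$, which is false.
\end{proof}

We can also fix the sample size and consider the smallest detectable distance,
\[
\eps^*(m,\alpha):=\inf\{\eps>0:\ N(m,\eps)\le m^\alpha\}.
\]

\begin{corollary}\label{radius}
Let $2d>n$, fix $\alpha>0$, and let $s$ be as in Theorem \ref{hidden}. For all large $m$, with constants depending on $n$ and $\alpha$:
\begin{enumerate}
\item[$(i)$] If $\alpha<w_0$, then $\eps^*(m,\alpha)\ge\eps_0$.
\item[$(ii)$] If $w_0<\alpha<w_1$, then $\eps^*(m,\alpha)\ge c\rs(m^s)\ge\exp(-C\sqrt{\log m})$, and $\eps^*(m,\alpha)\to0$ as $m\to\infty$.
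\item[$(iii)$] If $\alpha>w_1$, then $\eps^*(m,\alpha)\le Cm^{-(\alpha-w_1)/(2n+2)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The number $N(m,\eps)$ is nonincreasing in $\eps$. The lower bounds follow from Theorems \ref{dense} and \ref{hidden}, and the upper bounds from Theorem \ref{upperthm}.
\end{proof}

For Lancaster's original interaction, $k=n\ge3$, we have $w_0=(2n-1)/3$. The second exponent is $w_1=2$ when $n=3$, and $w_1=(2n+1)/3$ when $n\ge4$.

\section{Discussion and Future Work}\label{future}

\textbf{Dependence on the Distance:} When $2d>n$ we have found both exponents of $m$, but not the exact dependence on $\eps$. We do not claim that the power of $\eps$ in Theorem \ref{upperthm}$(ii)$ is optimal. By Corollary \ref{radius}$(ii)$, every upper bound on $\eps^*$ between the two exponents is also an upper bound on $\rs$, whose order of magnitude is a long standing problem in combinatorics.

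\textbf{The Streitberg Interaction:} For three variables the Streitberg and Lancaster interactions coincide, so our results apply to both. For four or more variables we prove nothing about the Streitberg hypothesis. Its defining equation contains products of marginals of dimension two or more, and the correction in Step 2 of Theorem \ref{hidden} does not control them.

\appendix

\section{Removal of negative cells}\label{removal}

We use the hypergraph removal lemma of Gowers and of Nagle, R\"odl, Schacht and Skokan, in the form of Corollary 1.14 in \citet{Tao2006}. Let $(Y_j,\rho_j)_{j\in J}$ be finite probability spaces with positive weights, where $|J|\le n+1$, and let $\rho$ be the product measure. Let $\mathcal{E}$ be a nonempty family of nonempty subsets of $J$, all of the same size. An \emph{$e$-set} is a subset of $\prod_jY_j$ determined by the coordinates in $e$.

\begin{theorem}[Hypergraph removal]\label{tao}
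For every $\gamma>0$ there is a $\beta>0$, depending only on $n$ and $\gamma$, with the following property. If $A_e$, $e\in\mathcal{E}$, are $e$-sets and $\rho(\bigcap_eA_e)\le\beta$, then there are $e$-sets $D_e$ with $\rho(D_e)\le\gamma$ and $\bigcap_eA_e\subset\bigcup_eD_e$.
\end{theorem}

The cited statement is for uniform weights. For general weights, change each by a factor of at most two to make it rational, and replace each point by a proportional number of copies. Apply the uniform statement, and put an $e$-tuple in $D_e$ when a proportion at least $1/|\mathcal{E}|$ of its copies is removed. This increases the measures by a bounded factor. A point of $\bigcap_eA_e$ outside all the $D_e$ would have a surviving copy, by the union bound.

\begin{lemma}\label{bounded}
For $H,\gamma>0$ there is a $\beta(H,\gamma)>0$, depending also on $n$, with the following property. Let $A_e$ be $e$-sets, $A=\bigcap_eA_e$, and let $g_e:A_e\to[-H,H]$ depend only on the coordinates in $e$. If $\int_A(\sum_eg_e)^-d\rho\le\beta(H,\gamma)$, then there are $e$-sets $D_e$ with $\rho(D_e)\le\gamma$ such that $\sum_eg_e\ge-\gamma$ on $A\setminus\bigcup_eD_e$.
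\end{lemma}

\begin{proof}
Cut $[-H,H]$ into intervals of length at most $\gamma/(2|\mathcal{E}|)$, and classify the points of $A$ by the intervals containing the values $g_e$. The number $t$ of classes is bounded in terms of $n$, $H$ and $\gamma$, and each class is an intersection of $e$-sets. If $\sum_eg_e<-\gamma$ somewhere in a class, then $\sum_eg_e<-\gamma/2$ throughout it, so its measure is at most $2\beta(H,\gamma)/\gamma$. Apply Theorem \ref{tao} with $\gamma/t$ to each such class and take unions.
\end{proof}

The marginal densities of a general probability are not bounded uniformly in $m$. We reduce to the bounded case by separating them according to the coordinates responsible for their large values.

\begin{lemma}\label{cover}
For every $0<\eta<1$ there is a $\delta>0$, depending only on $n$ and $\eta$, with the following property. If $\|L[P]^-\|\le\delta$ and $R=\bigtimes_iP_i$, then there is a measure $W=\sum_{|F|=d}u^F\times R_{F^c}$, with $u^F\ge0$, such that $L[P]+W\ge0$ and $\|W\|\le C\eta$.
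\end{lemma}

\begin{proof}
We work on the support of $R$, and all index sets below have at most $d$ elements. Put $p_F=P_F/R_F$, $p_\emptyset=1$ and $C_1=\sum_F|c_F|$. Then $L[P]=\ell R$ with $\ell=\sum_Fc_Fp_F$. We must bound $\ell^-$ by a sum of nonnegative functions of at most $d$ coordinates, with total $R$-integral at most $C\eta$.

For $K\ge1$ let $\beta_K=\beta(C_1K,\eta/K)$, and choose $K^+\ge K^2/\eta$ with $C_1K/K^+\le\beta_K/2$. Define $K_0=1$ and $K_{t+1}=K_t^+$, and let $\delta$ be the least of the numbers $\beta_{K_t}/2$, $0\le t<\lceil1/\eta\rceil$. For fixed $G\subset F$, the sets $\{K_tp_G<p_F\le K_{t+1}p_G\}$ are disjoint. Hence one of these $K=K_t$ satisfies
\begin{equation}\label{gap}
\sum_F\sum_{G\subset F}\int_{\{Kp_G<p_F\le K^+p_G\}}p_F\,dR\le C\eta .
\end{equation}
Let $I_G$ be the set where $p_G>(K^+/K)p_{G'}$ for every $G'\subsetneq G$. It depends only on the coordinates in $G$. Therefore
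\begin{equation}\label{rare}
\int_{I_G}p_F\,dR=\int_{I_G}p_{F\cap G}\,dR\le K/K^+\qquad\text{whenever }G\not\subset F.
\end{equation}

For $G\subset F$ put $A_{F,G}=I_G\cap\{p_F\le Kp_G\}$. Let $Z_F$ be the union of the sets in Equation \eqref{gap} with this $F$ and of the intersections $A_{F,G}\cap A_{F,G'}$, $G\ne G'$. If, say, $G\not\subset G'$, the integral of $p_F$ over such an intersection is at most $K\int_{I_G}p_{G'}\,dR\le\eta$. Thus $\int_{Z_F}p_F\,dR\le C\eta$.

Every point outside $Z_F$ belongs to exactly one $A_{F,G}$. To see existence, take a minimal $G\subset F$ with $p_F\le Kp_G$ at that point. If the point were not in $I_G$, we would have $p_F\le K^+p_{G'}$ for some $G'\subsetneq G$. Outside $Z_F$ this forces $p_F\le Kp_{G'}$, contrary to minimality. Consequently,
\begin{equation}\label{split}
\Big|\ell-\sum_G\ell^G\Big|\le C\sum_Fp_F\one_{Z_F},\qquad\text{where }\ell^G:=\sum_{F\supset G}c_Fp_F\one_{A_{F,G}}.
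\end{equation}

Fix $G$. The function $\ell^G$ vanishes outside $I_G$ and satisfies $|\ell^G|\le C_1Kp_G$. On $A:=\bigcap_{F\supset G}A_{F,G}$ it equals $\ell-\sum_{F\not\supset G}c_Fp_F$. By Equation \eqref{rare},
\[
\int_A(\ell^G)^-dR\le\delta+C_1K/K^+\le\beta_K .
\]
Regard the coordinates in $G$ as a single variable on the support of $P_G$, which is one point if $G=\emptyset$. Then $p_GR=P_G\times R_{G^c}$ is a product measure, and the sets $E\supset G$ with $|E|=d$ form a family $\mathcal{E}$ as above. Put $A_E=\bigcap_{G\subset F\subset E}A_{F,G}$. Assign each $F\supset G$ to one such $E\supset F$, and let $g_E$ be the sum of the functions $c_Fp_F/p_G$ assigned to $E$. On $A$ we have $\ell^G=p_G\sum_Eg_E$. Lemma \ref{bounded} gives $E$-sets $D_E$ with $\int_{D_E}p_G\,dR\le\eta/K$, outside of which $\ell^G\ge-\eta p_G$ on $A$. Hence, everywhere,
\[
(\ell^G)^-\le\eta p_G+C_1Kp_G\Big(\sum_E\one_{D_E}+\sum_{F\supset G}\one_{\{p_F>Kp_G\}}\Big).
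\]
Each term on the right depends on at most $d$ coordinates. The total integral is at most $C\eta$, by Equation \eqref{gap} and the inequality
\[
Kp_G\one_{\{p_F>Kp_G\}}\le p_F\one_{\{Kp_G<p_F\le K^+p_G\}}+(K/K^+)p_F .
\]
Summing over $G$ and using Equation \eqref{split} concludes the proof.
\end{proof}

\end{document}
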